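# The Least Bias of Post-processing in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy counts are usually post-processed before publication, so that they are non-negative and satisfy the linear constraints of their domain. Projections, the standard tool for this step, have a bias that decreases as the smallest true count grows. This paper asks how much of that bias is avoidable when the noise is left unchanged and any feasible post-processing is allowed. For integer counts with Gaussian or discrete Gaussian noise, it shows that the bias can be removed entirely once the smallest count exceeds $\ln 4$ times the variance of the least-squares estimate, up to a lower-order term. This holds for every system of linear constraints. The constant $\ln4$ is optimal for every totally unimodular system with large totals, including census hierarchies. Below the threshold, matching bounds give the exact exponent of the least bias. For $n$ counts with Laplace or geometric noise of scale $\lambda$, a smallest count of order $\lambda\ln(2n\lambda)$ suffices for zero bias.

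## 1 Introduction

Statistical agencies protect their tables by adding independent noise to each count. The noisy table may have negative entries, and its entries no longer add up to the published totals. It is therefore post-processed, most often by a Euclidean projection onto the feasible region. This step has no privacy cost, but it distorts the data in a systematic way.

Zhu, Van Hentenryck, and Fioretto [1] traced this distortion to the non-negativity constraints. They proved that projecting onto linear equations is unbiased, and that a single sum constraint on $n$ counts multiplies the variance by $1-1/n$. With non-negativity constraints and Laplace noise of scale $\lambda$, they bounded the bias by
$$C'\,e^{-r/\lambda}\sum_{i=0}^{n-1}\frac{(r/\lambda)^i}{i!},$$
where $r$ is the smallest true count and $C'$ measures the size of the feasible region. This bound is never zero, and it is at least $C'/2$ whenever $r\le(n-1)\lambda$. It also concerns one particular operator, so it does not say which part of the bias is forced by non-negativity.

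This paper studies how far the bound can be improved over *all* post-processing functions. Its main result concerns Gaussian noise of scale $\sigma$ and its discrete version, the distribution used in the 2020 U.S. Census. Let $s^2\le\sigma^2$ be the largest variance of a count after projection onto the equations, among the counts whose non-negativity has to be enforced. Let
$$\Lambda(a)=\frac1\pi\int_0^a t\cot\frac t2\,dt,\qquad 0<a\le\pi. \tag{1}$$
This function is strictly increasing and concave, and $\Lambda(\pi)=\ln4$. The paper proves three results.

- **Gaussian upper bound (Theorem 2).** If $r\ge s^2\Lambda(a)+O(\sigma\sqrt{\ln(2n\sigma)})$, some feasible post-processing has bias at most $e^{-s^2a^2/2}$. For $a=\pi$, the bias is *exactly zero*.
- **Gaussian lower bound (Theorem 3).** If the constraints are totally unimodular, the totals are large, and $r\le s^2\Lambda(a)-O(\sigma)$, every non-negative post-processing has bias greater than $e^{-s^2a^2/2}$. The implied constant depends on the constraint matrix.
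- **Laplace noise (Theorem 1).** The bias can be made exactly zero as soon as $r\ge O(\lambda\ln(2n\lambda))$.

Hence, under Gaussian noise, the variance of the projection decides whether its bias is avoidable, with a sharp threshold at $r\sim s^2\ln4$. Both upper bounds hold for arbitrary linear constraints and do not depend on the size of the feasible region. They add at most $2$ to the root mean squared error of any count.

## 2 Related Work

The closest work is [1] and its sequel [2], which bounds the differences between the biases of the projection under a sum constraint. McGlinchey and Mason [3] show that every non-negative post-processing of one Laplace measurement is biased when the true value may be zero. Abowd et al. [4] prove lower bounds on the error of non-negative releases, using data sets with many zeros. These lower bounds do not apply to counts that are bounded away from zero.

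Unbiased releases are known under equality constraints alone [5, 6]. They are also known for a single positive count, when the noise is redesigned under approximate differential privacy [7]. Calmon et al. [8] debias functions of a Laplace measurement. They exploit a known lower bound on the true value to modify the estimator below that bound, a freedom that is also used here. Debiasing has since been extended to discrete noise and to several statistics [9, 10], without requiring the estimate to lie in a feasible region. Jacob and Thiery [11] prove impossibility results for non-negative unbiased estimation when the noise distribution is unknown.

The proofs use several classical ideas. Deciding the existence of an unbiased estimator by duality goes back to Barankin [12]. With Gaussian noise, unbiasedness at the integers is a moment problem of log-normal type, whose indeterminacy was found by Stieltjes. The lower bound tests the positivity of its Hankel matrices (see [13]) through Szegő's factorization. The passage from continuous to discrete noise uses an exact, signed version of the Gaussian smoothing familiar from lattice cryptography [14].

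## 3 Preliminaries: Differential Privacy

A mechanism is *differentially private* if changing one individual's data has a bounded effect on the distribution of its output [15]. The guarantee is preserved when a data-independent function is applied to that output. Every operator in this paper is such a function, so privacy needs no further analysis.

The noise $\boldsymbol\eta$ has $n$ i.i.d. components. Their density is proportional to $e^{-|u|/\lambda}$ on $\mathbb R$ or $\mathbb Z$ (*Laplace* and *geometric* noise), or to $e^{-u^2/2\sigma^2}$ on $\mathbb R$ or $\mathbb Z$ (*Gaussian* and *discrete Gaussian* noise [16]). The scale $\tau\in\{\lambda,\sigma\}$ is at least $1$, and $\ell=\ln(2n\tau)$.

The density of $\boldsymbol\eta$ is $p$, and integrals are sums when the noise is discrete. The Euclidean norm is $|\cdot|$, and $\|f\|_1=\int|f|$. The centered Gaussian density with covariance $s^2I$ is $\gamma_s$. For a finitely supported, possibly vector-valued, function $\mu$ on $\mathbb Z^n$, let
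$$(\mu*p)(\boldsymbol y)=\sum_{\boldsymbol x}\mu(\boldsymbol x)\,p(\boldsymbol y-\boldsymbol x).$$
The letter $C$ denotes absolute constants that may change from line to line.

By Poisson summation, the characteristic function of one discrete Gaussian component is
$$\varphi(\theta)=e^{-\sigma^2\theta^2/2}\;\mathbb E\,e^{2\pi\sigma^2\theta Y}\ \ge\ e^{-\sigma^2\theta^2/2}, \tag{2}$$
where $\Pr(Y=l)\propto e^{-2\pi^2\sigma^2l^2}$ on $\mathbb Z$. Poisson summation also shows that the discrete density is at most $\gamma_\sigma$, and that $\mathbb Ee^{t\eta_1}\le e^{t^2\sigma^2/2}$.

**Lemma 1.** *The four distributions have the following properties.*

*(a) $\mathbb Ee^{|\eta_1|/2\tau}\le3$. For $|\boldsymbol u|\le1$, the probability that $|\langle\boldsymbol u,\boldsymbol\eta\rangle|>t$ is at most $2e^{2-t/2\lambda}$ for the first two distributions, and at most $2e^{-t^2/2\sigma^2}$ for the last two.*

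*(b) $\|\mu\|_1\le\Gamma\|\mu*p\|_1$ for all $\mu$, where $\Gamma=e^{Cn\tau^2}$.*

*Proof.* (a) The first bound follows by direct computation, or from the bound on $\mathbb Ee^{t\eta_1}$. By symmetry, it gives $\mathbb Ee^{u\eta_1/2\lambda}=\mathbb E\cosh(u\eta_1/2\lambda)\le1+2u^2$ for $|u|\le1$. Both tail estimates are then Chernoff bounds.

(b) For integer noise, the characteristic function satisfies $\varphi\ge e^{-C\tau^2}$ on $[-\pi,\pi]$. This follows from (2), or from $\varphi\ge\tanh^2(1/2\lambda)$ in the geometric case. Moreover, $|\varphi'|\le C\tau$. By Cauchy–Schwarz and Parseval, the Fourier coefficients $\omega$ of $1/\varphi$ satisfy
$$\|\omega\|_1\le\sup|1/\varphi|+2\sup|(1/\varphi)'|\le e^{C\tau^2}.$$
The claim follows from $\mu=(\mu*p)*\omega^{\otimes n}$.

For continuous noise, round each coordinate at random to an adjacent integer, preserving its mean. This does not increase $\|\mu*p\|_1$. On $[-\pi,\pi]$, the rounded noise has characteristic function
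$$\sum_l\varphi(\theta+2\pi l)\frac{\sin^2(\theta/2)}{(\theta/2+\pi l)^2}\ \ge\ \frac4{\pi^2}\varphi(\theta)\ \ge\ e^{-C\tau^2},$$
so the same argument applies. ∎

## 4 Settings and Goal

The public constraints are $A\boldsymbol v=\boldsymbol b$ and $\boldsymbol v\ge\boldsymbol0$. Let
$$\mathcal A=\{\boldsymbol v: A\boldsymbol v=\boldsymbol b\},\qquad\mathcal K=\{\boldsymbol v\in\mathcal A:\boldsymbol v\ge\boldsymbol 0\},\qquad L=\ker A.$$
The region $\mathcal K$ may be unbounded. For an integer $r\ge1$, the data sets of interest are
$$\mathcal X_r=\{\boldsymbol x\in\mathcal K\cap\mathbb Z^n:\ \min_ix_i\ge r\},$$
and this set is assumed to be non-empty.

A *post-processing* is a measurable function $g$ of the noisy data $\boldsymbol x+\boldsymbol\eta$. It is *feasible* if all its values lie in $\mathcal K$. Its bias is
$$\operatorname{Bias}_g(\boldsymbol x)=\mathbb E\,g(\boldsymbol x+\boldsymbol\eta)-\boldsymbol x.$$
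Randomized operators need no separate treatment, since averaging over their randomness preserves both feasibility and bias. The goal is to find the least worst-case bias on $\mathcal X_r$ of a feasible post-processing.

### Projection Operators

Let $\Pi$ be the Euclidean projection onto $\mathcal A$, which is program $(P)$ of [1], and let $Q$ be the orthogonal projector onto $L$. Then $\Pi(\boldsymbol x+\boldsymbol\eta)=\boldsymbol x+Q\boldsymbol\eta$ is unbiased, but it may have negative entries. A post-processing is called *accurate* if
$$\mathbb E\,|g(\boldsymbol x+\boldsymbol\eta)-\Pi(\boldsymbol x+\boldsymbol\eta)|^2\le4\qquad\forall\,\boldsymbol x\in\mathcal X_r.$$
The root mean squared error of each count then exceeds that of $\Pi$ by at most $2$.

Fix a minimal set $J\subseteq[n]$ such that $\mathcal K=\{\boldsymbol v\in\mathcal A: v_j\ge0\ \forall j\in J\}$. In a hierarchy, $J$ can be taken to be the set of leaves. For the two Gaussian distributions, let
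$$s^2=\sigma^2\max_{j\in J}Q_{jj}.$$
Under continuous noise, $\sigma^2Q_{jj}$ is the variance of the $j$-th count after applying $\Pi$.

The constructions start from the projection $F$ onto the slightly smaller region
$$\mathcal K_1=\{\boldsymbol v\in\mathcal A: v_j\ge1\ \forall j\in J\}.$$
Let $G=F-\Pi$ and $D=|G|$. The map $G$ takes values in $L$ and vanishes on $\mathcal X_r$. It is $1$-Lipschitz, because $F=F\circ\Pi$ and the residual of a convex projection is non-expansive.

## 5 Analysis of Bias in Post-Processing

### 5.1 Removing the Bias of a Projection

This section cancels the bias by moving each output by at most one unit. Throughout, $\mu$ ranges over the finitely supported functions from $\mathcal X_r$ to $L$, and $q=\mu*p$. The first lemma gives a criterion for such a correction to exist.

**Lemma 2.** *Let $g_0$ take values in $\mathcal K_1$, and let $\beta\ge0$. Suppose that, for all $\mu$,*
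$$\Big|\sum_{\boldsymbol x}\langle\mu(\boldsymbol x),\operatorname{Bias}_{g_0}(\boldsymbol x)\rangle\Big|\le\|q\|_1+\beta\|\mu\|_1. \tag{3}$$
*Then some feasible $g$ satisfies $|g-g_0|\le1$ everywhere and $|\operatorname{Bias}_g|\le\beta$ on $\mathcal X_r$.*

*Proof.* By (3), the sum defines a linear functional of norm at most $1$ on the subspace $\{(q,\beta\mu)\}$ of the direct sum of the $L$-valued integrable functions and summable sequences. Extend it by the Hahn–Banach theorem. The extension is represented by $L$-valued functions $h$ and $h'$ bounded by $1$ in norm. Taking $\mu$ supported at one point gives
$$\operatorname{Bias}_{g_0}(\boldsymbol x)=\mathbb E\,h(\boldsymbol x+\boldsymbol\eta)+\beta h'(\boldsymbol x).$$
Let $g=g_0-h$. Its values lie in $\mathcal A$, and their coordinates in $J$ are non-negative. ∎

Fix $R=Cn\tau^3$ and $\delta=1/(48R^4)$. Lemma 1(a) gives
$$e_R:=\mathbb E(|\boldsymbol\eta|-R)_+\le2\tau\,3^ne^{-R/2\tau}.$$
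Hence, when the constant in $R$ is large enough,
$$\Gamma e_R\le\tfrac1{24},\qquad\mathbb E|\boldsymbol\eta|^4\le R^4,\qquad\ln(n/\delta)\le C\ell.$$

The next lemma reduces (3) to showing that $q$ has little mass where the non-negativity constraints are active. It allows a rare set $\mathcal B$ of noise values to be set aside. When $\mathcal B+L=\mathcal B$, the event $\boldsymbol\eta\in\mathcal B$ is observable, since it means that the noisy data lies in $\mathcal A+\mathcal B$.

**Lemma 3.** *Let $\mathcal B+L=\mathcal B$ and $\Pr(\boldsymbol\eta\in\mathcal B)\le\delta$. Let $\mathcal E=\{\boldsymbol y\notin\mathcal A+\mathcal B:\ \Pi(\boldsymbol y)\notin\mathcal K_1\}$. Suppose that, for some $\beta\in[0,1]$ and all $\mu$,*
$$\int_{\mathcal E}|q|\le\delta\,(\|q\|_1+\beta\|\mu\|_1). \tag{4}$$
*With $\boldsymbol\eta'$ an independent copy of $\boldsymbol\eta$, define*
$$g_0(\boldsymbol y)=\begin{cases}F(\boldsymbol y),&\boldsymbol y\notin\mathcal A+\mathcal B,\\ \mathbb E\,F(\boldsymbol y+\boldsymbol\eta'),&\boldsymbol y\in\mathcal A+\mathcal B.\end{cases}$$
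*Then (3) holds with its right-hand side divided by $4$, and the post-processing given by Lemma 2 is accurate.*

*Proof.* The case $L=\{\boldsymbol 0\}$ is trivial, so assume otherwise. Since $\Pi$ is affine and the noise is centered,
$$\operatorname{Bias}_{g_0}(\boldsymbol x)=\mathbb E\big[G(\boldsymbol x+\boldsymbol\eta)\mathbf 1_{\boldsymbol\eta\notin\mathcal B}\big]+\mathbb E\big[G(\boldsymbol x+\boldsymbol\eta+\boldsymbol\eta')\mathbf 1_{\boldsymbol\eta\in\mathcal B}\big].$$
Exchange $\boldsymbol\eta$ and $\boldsymbol\eta'$ in the last term. This gives $\operatorname{Bias}_{g_0}(\boldsymbol x)=\mathbb E\,\widetilde G(\boldsymbol x+\boldsymbol\eta)$, where
$$\widetilde G(\boldsymbol y)=G(\boldsymbol y)\mathbf 1_{\mathcal E}(\boldsymbol y)+\mathbb E\big[G(\boldsymbol y+\boldsymbol\eta')\mathbf 1_{\boldsymbol\eta'\in\mathcal B}\big].$$
The sum in (3) therefore equals $\int\langle\widetilde G,q\rangle$. Since $D$ is $1$-Lipschitz,
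$$|\widetilde G|\le D\mathbf 1_{\mathcal E}+\delta D+\delta R+e_R\le R\mathbf 1_{\mathcal E}+2\delta R+e_R+2(D-R)_+.$$
For $\boldsymbol x\in\mathcal X_r$, one has $D(\boldsymbol x+\boldsymbol u)\le|\boldsymbol u|$. By Lemma 1(b),
$$\int(D-R)_+|q|\le e_R\|\mu\|_1\le\Gamma e_R\|q\|_1.$$
Together with (4), these bounds give
$$\int|\widetilde G||q|\le(3\delta R+3\Gamma e_R)(\|q\|_1+\beta\|\mu\|_1)\le\tfrac14(\|q\|_1+\beta\|\mu\|_1).$$

For accuracy, apply (4) to a point mass to obtain $\Pr(\boldsymbol x+\boldsymbol\eta\in\mathcal E)\le2\delta$. Thus $g_0=\Pi$ outside an event $\Omega$ of probability at most $3\delta$. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E|g_0-\Pi|^2\le\mathbb E\big[(|\boldsymbol\eta|+|\boldsymbol\eta'|)^2\mathbf 1_\Omega\big]\le4R^2\sqrt{3\delta}=1.$$
Accuracy follows from $|g-g_0|\le1$. ∎

A useful choice of exceptional set is
$$\mathcal B_t=\{\boldsymbol u:\|(I-Q)\boldsymbol u\|_\infty>t\},\qquad\text{for which}\qquad\mathcal E\subseteq\bigcup_{j\in J}\{\boldsymbol y: y_j<t+1\}. \tag{5}$$
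The rows of $I-Q$ have norm at most $1$. By Lemma 1(a), $\Pr(\boldsymbol\eta\in\mathcal B_t)\le\delta$ holds with $t=C\lambda\ell$ for Laplace and geometric noise, and with $t=C\sigma\sqrt\ell$ for the two Gaussian distributions.

### 5.2 Bias under Laplace Noise

**Theorem 1.** *Suppose that the noise is Laplace or geometric, and that $r\ge C\lambda\ln(2n\lambda)$. For every $A$ and $\boldsymbol b$, there is a feasible and accurate post-processing that is exactly unbiased on $\mathcal X_r$.*

*Proof.* Every point in the support of $\mu$ has $x_j\ge r$. Hence, for $y_j\le r$ and every integer $d\ge0$,
$$q(\boldsymbol y-d\boldsymbol e_j)=e^{-d/\lambda}q(\boldsymbol y).$$
It follows that $\int_{y_j\le r-d}|q|\le e^{-d/\lambda}\|q\|_1$. Take $\mathcal B=\mathcal B_t$ and $d=\lceil\lambda\ln(n/\delta)\rceil$. When $r\ge t+1+d$, the inclusion (5) gives (4) with $\beta=0$. Lemmas 2 and 3 conclude the proof. ∎

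For accurate operators, the order of this bound is optimal. With $A=0$ and $\boldsymbol x=r\boldsymbol1$, every feasible $g$ has
$$\mathbb E|g-\Pi|^2\ge n\,\mathbb E(-r-\eta_1)_+^2\ge n\lambda^2e^{-r/\lambda}/C,$$
so accuracy requires $r\ge\lambda\ln(n\lambda^2/C)$.

### 5.3 Bias under Gaussian Noise

A signed mixture of Laplace densities starts to decay as soon as $y$ moves past their centers. A signed Gaussian mixture can instead be concentrated far from all its centers. This section computes how far, using the harmonic extension of one function on the circle.

Fix $a\in(0,\pi]$. Let $V$ be the $2\pi$-periodic function equal to $\min(\theta^2,a^2)$ on $[-\pi,\pi]$. For $\kappa>0$, let $\mathcal P_\kappa$ be the Poisson operator, which multiplies the $k$-th Fourier coefficient by $e^{-\kappa|k|}$. Its kernel is the periodization of $\kappa/(\pi(\kappa^2+\theta^2))$. Hence $\mathcal P_\kappa$ is an averaging operator, and
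$$|\partial_\kappa\mathcal P_\kappa f|\le\sup|f|/\kappa. \tag{6}$$

**Lemma 4.** *For all $\kappa>0$ and all $\theta$,*
$$\mathcal P_\kappa V(\theta)\le V(\theta)+2\kappa\Lambda(a)\qquad\text{and}\qquad\partial_\kappa\mathcal P_\kappa V(0)\ge2\Lambda(a)-2\kappa.$$

*Proof.* As a measure on the circle, $V''$ has density $2$ on $(-a,a)$ and masses $-2a$ at $a$ and at $-a$. Let
$$\psi(\theta)=\ln|2\sin(\theta/2)|=-\sum_{k\ge1}\frac{\cos k\theta}k.$$
A comparison of Fourier coefficients gives $\partial_\kappa\mathcal P_\kappa V=\mathcal P_\kappa H$, where
$$H(\theta)=\frac2\pi\Big[a\psi(\theta-a)+a\psi(\theta+a)-\int_{\theta-a}^{\theta+a}\psi\Big].$$
Integration by parts gives $H(0)=2\Lambda(a)$.

The function $\psi$ is concave on $(0,2\pi)$, so the trapezoid inequality gives $H\le0$ on $(a,2\pi-a)$. On $(-a,a)$, the first two terms in the bracket are concave. The integral is convex there, since its second derivative is
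$$\psi'(a+\theta)+\psi'(a-\theta)=\frac{\sin a}{2\sin\frac{a+\theta}2\sin\frac{a-\theta}2}\ge0.$$
Thus $H$ is even and concave on $(-a,a)$, and $H\le2\Lambda(a)$ on the whole circle. Integrating in $\kappa$ proves the first claim.

The second claim follows from $\mathcal P_\kappa H(0)\to H(0)$ as $\kappa\to0$, together with $\partial_\kappa^2\mathcal P_\kappa V=-\mathcal P_\kappa V''\ge-2$. ∎

Define $\beta_s(a)=e^{-s^2a^2/2}$ for $a<\pi$, and $\beta_s(\pi)=0$. In the next lemma, $s$ is any positive number.

**Lemma 5.** *Let $\mu$ be finitely supported on the integers $k\ge r$, with values in a Euclidean space. Let $p$ be the one-dimensional Gaussian or discrete Gaussian density of scale $s$. If $y=r-s^2\Lambda(a)-d$ with $d>0$, then*
$$|(\mu*p)(y)|\le\Big(3+\frac1s\Big)e^{-d^2/2s^2}\big(\|\mu*p\|_1+\beta_s(a)\|\mu\|_1\big).$$

*Proof.* By taking inner products with unit vectors, assume that $\mu$ is real. Let $m(z)=\sum_k\mu(k)z^{k-r}$, which is a polynomial. By (2), both distributions satisfy
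$$|m(e^{i\theta})|\,e^{-s^2\theta^2/2}\le\|\mu*p\|_1. \tag{7}$$
Both also satisfy $|\mu*p|\le|\mu*\gamma_s|$, since $p$ is $\gamma_s$ times a constant that is at most $1$.

For $\kappa>0$, one has $\gamma_s(u)=e^{\kappa u+\kappa^2s^2/2}\gamma_s(u+\kappa s^2)$. Fourier inversion then gives
$$|(\mu*\gamma_s)(y)|\le e^{\kappa(y-r)+\kappa^2s^2/2}\int_{\mathbb R}|m(e^{-\kappa+i\theta})|\,e^{-s^2\theta^2/2}\,\frac{d\theta}{2\pi}.$$
Folding this integral onto $[-\pi,\pi]$ costs a factor of at most $\sum_le^{-2\pi^2s^2(l^2-|l|)}\le3+1/s$.

The Fourier coefficients $\widehat V(k)$ are absolutely summable. The function
$$S(z)=\exp\Big(-\frac{s^2}2\Big(\widehat V(0)+2\sum_{k\ge1}\widehat V(k)z^k\Big)\Big)$$
is therefore analytic in the unit disc and continuous on its closure. By Lemma 4, for $|\theta|\le\pi$,
$$|S(e^{-\kappa+i\theta})|=e^{-s^2\mathcal P_\kappa V(\theta)/2}\ge e^{-s^2\theta^2/2-\kappa s^2\Lambda(a)}.$$
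The circular means of the subharmonic function $|mS|$ increase with the radius. Hence
$$\int_{-\pi}^\pi|m(e^{-\kappa+i\theta})|e^{-s^2\theta^2/2}\frac{d\theta}{2\pi}\le e^{\kappa s^2\Lambda(a)}\int_{-\pi}^\pi|m(e^{i\theta})|e^{-s^2V(\theta)/2}\frac{d\theta}{2\pi}.$$
By (7), the last integrand is at most $\|\mu*p\|_1$ for $|\theta|\le a$. For $a<|\theta|\le\pi$, it is at most $\beta_s(a)\|\mu\|_1$. The exponential factors multiply to $e^{-\kappa d+\kappa^2s^2/2}$, and the choice $\kappa=d/s^2$ concludes the proof. ∎

These lemmas yield the main upper bound.

**Theorem 2.** *Suppose that the noise is Gaussian or discrete Gaussian. Let $A$ and $\boldsymbol b$ be arbitrary, let $a\in(0,\pi]$, and suppose that*
$$r\ge s^2\Lambda(a)+C\sigma\sqrt{\ln(2n\sigma)}.$$
*Then some feasible and accurate post-processing has $|\operatorname{Bias}_g|\le\beta_s(a)$ on $\mathcal X_r$. In particular, the bias can be made exactly zero when $r\ge s^2\ln4+C\sigma\sqrt{\ln(2n\sigma)}$.*

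*Proof.* There are three cases. The absolute constant $C_1\ge2$ that separates the last two is fixed in Case 3.

*Case 1: continuous noise.* Take $\mathcal B=\emptyset$, so that $\mathcal E$ is the union over $j\in J$ of the sets $\mathcal E_j=\{\boldsymbol y:\Pi(\boldsymbol y)_j<1\}$. If $Q_{jj}=0$, then $\mathcal E_j$ is empty. Otherwise, let $s_j^2=\sigma^2Q_{jj}$.

Use as coordinates $u=\Pi(\boldsymbol y)_j$ and the component $\boldsymbol y'$ of $\boldsymbol y$ orthogonal to $Q\boldsymbol e_j$. When $\boldsymbol y=\boldsymbol x+\boldsymbol\eta$, these are independent, and $u$ is Gaussian with mean $x_j$ and variance $s_j^2$. Let $f_{\boldsymbol x}$ be the density of $\boldsymbol y'$. In these coordinates, the signed density $q$ becomes
$$\sum_{\boldsymbol x}\mu(\boldsymbol x)f_{\boldsymbol x}(\boldsymbol y')\,\gamma_{s_j}(u-x_j).$$
For fixed $\boldsymbol y'$, this is $\mu_{\boldsymbol y'}*\gamma_{s_j}$, where $\mu_{\boldsymbol y'}$ is supported on the integers $k\ge r$. Moreover, $\int\|\mu_{\boldsymbol y'}\|_1\,d\boldsymbol y'\le\|\mu\|_1$.

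Let $a_j=\min(\pi,as/s_j)$. Then $\beta_{s_j}(a_j)\le\beta_s(a)$, and the concavity of $\Lambda$ gives $s_j^2\Lambda(a_j)\le s^2\Lambda(a)$. Apply Lemma 5 with $s_j$ and $a_j$, and integrate over $u<1$ and over $\boldsymbol y'$. With $d=r-s^2\Lambda(a)-1$, this gives
$$\int_{\mathcal E_j}|q|\le4(\sigma+1)e^{-d^2/2\sigma^2}\big(\|q\|_1+\beta_s(a)\|\mu\|_1\big).$$
For $d\ge C\sigma\sqrt\ell$, summing over $j$ proves (4). Lemmas 2 and 3 then apply.

*Case 2: discrete noise with $\sigma^2\le C_1\ell$.* Take $\mathcal B=\mathcal B_t$. Apply Lemma 5 in the coordinate $y_j$, with scale $\sigma$ and $a=\pi$, and sum over all coordinates. With $d=r-\sigma^2\ln4-t-1$, this gives
$$\sum_{\boldsymbol y:\,y_j<t+1}|q(\boldsymbol y)|\le C\sigma e^{-d^2/2\sigma^2}\|q\|_1.$$
Here $\sigma^2\le\sigma\sqrt{C_1\ell}$, so the hypothesis on $r$ makes $d$ a large multiple of $\sigma\sqrt\ell$. By (5), condition (4) holds with $\beta=0$, and Lemmas 2 and 3 apply.

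*Case 3: discrete noise with $\sigma^2>C_1\ell$.* Let $\zeta^2=C_1\ell$ and $\bar\sigma^2=\sigma^2+\zeta^2$. This case is reduced to Case 1 by a signed kernel that turns the discrete noise into continuous noise of scale $\bar\sigma$.

With $Y$ as in (2), let $w(\theta)=1/\mathbb Ee^{2\pi\sigma^2\theta Y}\in(0,1]$. Let $k$ be the function on $\mathbb R$ with Fourier transform $e^{-\zeta^2\theta^2/2}w(\theta)$. Then $\int k=1$, and (2) gives the exact identity
$$q*k^{\otimes n}=\mu*\gamma_{\bar\sigma}.$$

The kernel $k$ is close to $\gamma_\zeta$. To see this, let $\mathbb E_\theta$ refer to the tilted law of $Y$, which is proportional to $e^{-2\pi^2\sigma^2(l-\theta/2\pi)^2}$. Differentiation gives $|w'|+|w''|\le C\sigma^4\,\mathbb E_\theta Y^2$, and $\mathbb E_\theta Y^2\le C(1+\theta^2)$ for all $\theta$. For $|\theta|\le\pi/2$, the tilted weight of $l$ is at most $e^{-\pi^2\sigma^2l^2}$ times that of $0$. On this interval, both $\mathbb E_\theta Y^2$ and $1-w$ are therefore at most $Ce^{-\pi^2\sigma^2}$.

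Since $1\le\zeta\le\sigma$, it follows that $e^{-\zeta^2\theta^2/2}(w-1)$ and its second derivative have $L^2$ norm at most $C\sigma^8e^{-\zeta^2}$. By Cauchy–Schwarz and Plancherel,
$$\Delta:=\int_{\mathbb R}(1+|u|)\,|k-\gamma_\zeta|\le C\sigma^8(2n\sigma)^{-C_1}.$$
Replace the factors of $k^{\otimes n}$ one at a time. For $C_1$ large enough, this gives
$$\|k^{\otimes n}\|_1\le(1+\Delta)^n\le2,\qquad\int_{\mathbb R^n}|\boldsymbol u|\,|k^{\otimes n}-\gamma_\zeta|\le2n^2(1+\zeta)\Delta\le\tfrac12. \tag{8}$$

Now let $g_0(\boldsymbol y)=\mathbb E\,F(\boldsymbol y+\zeta\boldsymbol Z)$, where $\boldsymbol Z$ is standard Gaussian. The sum in (3) equals
$$\int\langle G,q*\gamma_\zeta\rangle=\int\langle G,\mu*\gamma_{\bar\sigma}\rangle+\int\langle G,q*(\gamma_\zeta-k^{\otimes n})\rangle.$$
Passing from $\sigma$ to $\bar\sigma\le\sqrt2\,\sigma$ increases $s^2$ by at most $\zeta^2\le\sigma\sqrt{C_1\ell}$, and it does not increase $\beta_s(a)$. Hence Case 1 applies at scale $\bar\sigma$. By Lemma 3 and (8), the first term has absolute value at most
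$$\tfrac14\big(2\|q\|_1+\beta_s(a)\|\mu\|_1\big).$$
The second term has absolute value at most $\frac12\|q\|_1$ by (8), because $G$ is $1$-Lipschitz and $\gamma_\zeta-k^{\otimes n}$ has integral zero. This proves (3).

Finally, $\boldsymbol\xi=\boldsymbol\eta+\zeta\boldsymbol Z$ is sub-Gaussian with parameter $\bar\sigma$. Thus $D(\boldsymbol x+\boldsymbol\xi)$ vanishes except with probability at most $ne^{-(r-1)^2/2\bar\sigma^2}$, and it never exceeds $|\boldsymbol\xi|$. The Jensen and Cauchy–Schwarz inequalities give $\mathbb E|g_0-\Pi|^2\le1$, and Lemma 2 concludes the proof. ∎

The integrality of the true counts is essential for zero bias. Suppose that, under continuous Gaussian noise, $g$ were unbiased on a relatively open subset of $\mathcal A$. Completeness of the Gaussian family would force $\mathbb E[g\mid\Pi]=\Pi$. This contradicts feasibility unless $L=\{\boldsymbol0\}$.

## 6 Analysis of the Threshold in Census Problems

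This section shows that Theorem 2 is sharp when $A$ is *totally unimodular*. This class contains the sum constraint, the hierarchies of [1] with or without a public total, and two-way tables with public margins.

The proof uses one standard fact [17]. If $A$ is totally unimodular, every $\boldsymbol w\in L$ has a *conformal decomposition* $\boldsymbol w=\sum_{\boldsymbol\chi}c_{\boldsymbol\chi}\boldsymbol\chi$. Here $c_{\boldsymbol\chi}>0$, each $\boldsymbol\chi$ is a non-zero vector of $L\cap\{0,\pm1\}^n$, and $\chi_iw_i>0$ whenever $\chi_i\ne0$.

Let $\mathcal L=L\cap\mathbb Z^n$. The first lemma shows that one coordinate of a discrete Gaussian on this lattice behaves like a Gaussian of variance $\sigma^2Q_{jj}$ at every frequency up to $\pi$.

**Lemma 6.** *Let $A$ be totally unimodular. Draw $\boldsymbol u\in\mathcal L$ with probability proportional to $e^{-|\boldsymbol u|^2/2\sigma^2}$, and let $\nu$ be the law of $u_j$. There is a constant $C_0$, depending only on $A$, such that the characteristic function of $\nu$ satisfies*
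$$1\le\widehat\nu(\theta)\,e^{\sigma^2Q_{jj}\theta^2/2}\le C_0\qquad\forall\,|\theta|\le\pi.$$

*Proof.* Let $\mathcal L^*\subseteq L$ be the dual lattice. Poisson summation and the symmetry $\boldsymbol w\mapsto-\boldsymbol w$ give
$$\widehat\nu(\theta)\,e^{\sigma^2Q_{jj}\theta^2/2}=\frac{\sum_{\boldsymbol w\in\mathcal L^*}e^{-2\pi^2\sigma^2|\boldsymbol w|^2}\cosh(2\pi\sigma^2\theta w_j)}{\sum_{\boldsymbol w\in\mathcal L^*}e^{-2\pi^2\sigma^2|\boldsymbol w|^2}}.$$
This ratio lies between $1$ and $\sum_{\boldsymbol w}e^{-2\pi^2\sigma^2(|\boldsymbol w|^2-|w_j|)}$.

In a conformal decomposition of $\boldsymbol w\in\mathcal L^*$, each $\langle\boldsymbol\chi,\boldsymbol w\rangle$ is a positive integer. Hence
$$|\boldsymbol w|^2=\sum_{\boldsymbol\chi}c_{\boldsymbol\chi}\langle\boldsymbol\chi,\boldsymbol w\rangle\ge\sum_{\boldsymbol\chi}c_{\boldsymbol\chi}\ge|w_j|.$$
The upper bound is therefore non-increasing in $\sigma$, and it is finite at $\sigma=1$. ∎

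The next lemma builds the certificate for the lower bound.

**Lemma 7.** *Let $\nu$ be as in Lemma 6, with $s^2=\sigma^2Q_{jj}>0$. Let $a\in(0,\pi]$ and $\beta=e^{-s^2a^2/2}$. If*
$$1\le r<s^2\Lambda(a)-\big(2+\ln(1+C_0)\big)s,$$
*then some finitely supported real sequence $(c_i)_{i\ge0}$ satisfies*
$$\sum_{i,l}c_ic_l\,(r+i+l)\,\nu(i-l)+\beta\sum_ic_i^2<0. \tag{9}$$

*Proof.* The function $T=\widehat\nu+\beta$ is positive, even, and real-analytic. Exponentiating the analytic half of the Fourier series of $\ln T$ gives $T(\theta)=|S(e^{i\theta})|^2$. Here $S$ has real coefficients, and it is analytic and zero-free on a neighborhood of the closed unit disc.

Let $\kappa=1/s$ and $\rho=e^{-\kappa}$, and define
$$c(z)=\sum_{i\ge0}c_iz^i=\frac{\sqrt{1-\rho^2}}{(1-\rho z)\,S(z)}.$$
These coefficients decay exponentially. It thus suffices to prove (9) for this sequence and then truncate it.

Since $r+2i\ge1$, the left-hand side of (9) is at most
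$$\sum_{i,l}c_ic_l(r+i+l)\big(\nu(i-l)+\beta\mathbf 1_{i=l}\big)=\int_{-\pi}^\pi T|c|^2\Big(r+2\operatorname{Re}\frac{zc'(z)}{c(z)}\Big)\frac{d\theta}{2\pi},\qquad z=e^{i\theta}.$$
The weight $T|c|^2$ is the Poisson kernel at $\rho$, and the remaining factor is harmonic. The integral therefore equals
$$r+\frac{2\rho^2}{1-\rho^2}-\frac{2\rho S'(\rho)}{S(\rho)}\ \le\ r+\frac1\kappa+\partial_\kappa\mathcal P_\kappa[\ln T](0).$$
By Lemma 6, $0\le\ln T+s^2V/2\le\ln(1+C_0)$. Lemma 4 and (6) bound the last display by
$$r+\frac1\kappa-s^2\big(\Lambda(a)-\kappa\big)+\frac{\ln(1+C_0)}\kappa,$$
which is negative by hypothesis. ∎

The lower bound concerns large totals, obtained by multiplying $\boldsymbol b$ by an integer. This changes neither $J$ nor $s$.

**Theorem 3.** *Suppose that the noise is Gaussian or discrete Gaussian. Let $A$ be totally unimodular with $L\ne\{\boldsymbol0\}$, and let $\boldsymbol b$ be an integer vector such that $\mathcal K$ contains a strictly positive point. There is a constant $C_A$, depending only on $A$, with the following property. If $a\in(0,\pi]$ and*
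$$1\le r\le s^2\Lambda(a)-C_A\sigma,$$
*then, for all multiples $N$ of some positive integer, every non-negative post-processing for the constraints $A\boldsymbol v=N\boldsymbol b$ has*
$$\sup_{\boldsymbol x\in\mathcal X_r}\|\operatorname{Bias}_g(\boldsymbol x)\|_\infty>e^{-s^2a^2/2}.$$

*Proof.* Choose $j\in J$ with $s^2=\sigma^2Q_{jj}$. By the minimality of $J$, the equation $v_j=0$ defines a facet of $\mathcal K$. In particular $Q_{jj}>0$, and some $\boldsymbol\chi\in L\cap\{0,\pm1\}^n$ has $\chi_j=1$. Thus
$$\mathcal L=\mathbb Z\boldsymbol\chi\oplus\mathcal L_0,\qquad\mathcal L_0=\{\boldsymbol u\in\mathcal L:u_j=0\}.$$
Let $C_A=3+\ln(1+C_0)$, and take $\beta$ and $(c_i)$ from Lemma 7.

*The certificate.* Write $W(\boldsymbol u)=e^{-|\boldsymbol u|^2/2\sigma^2}$ and $Z=\sum_{\boldsymbol u\in\mathcal L}W(\boldsymbol u)$. Let $B$ be a box in some basis of $\mathcal L_0$. Set $c(i\boldsymbol\chi+\boldsymbol u_0)=c_i$ for $i\ge0$ and $\boldsymbol u_0\in B$, and set $c=0$ elsewhere. Consider
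$$\sum_{\boldsymbol u,\boldsymbol u'}c(\boldsymbol u)c(\boldsymbol u')(r+u_j+u_j')W(\boldsymbol u-\boldsymbol u')+\beta Z\sum_{\boldsymbol u}c(\boldsymbol u)^2. \tag{10}$$
After division by $Z|B|$, this converges to the left-hand side of (9) as $B$ grows, by dominated convergence. Fix $B$ so that (10) is negative.

*The data sets.* Let $\boldsymbol z$ be a rational point in the relative interior of the facet. If $z_i=0$, then $v_i$ vanishes on the whole facet but not on all of $\mathcal K$. On $\mathcal A$, it is therefore a positive multiple of $v_j$. That multiple is $\chi_i$, so it equals $1$.

Take $N$ such that $N\boldsymbol z$ is integral, and let $\boldsymbol x_0=N\boldsymbol z+r\boldsymbol\chi$. Consider the points $\boldsymbol x_0+\boldsymbol u+\boldsymbol u'$, with $\boldsymbol u$ and $\boldsymbol u'$ in the support of $c$. Their coordinates with $z_i=0$ equal $r+u_j+u'_j\ge r$. Their other coordinates exceed $r$ when $N$ is large. All these points then belong to $\mathcal X_r$.

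*The contradiction.* For both noise distributions, the parallelogram identity gives
$$p(\boldsymbol y-\boldsymbol x_0-\boldsymbol u-\boldsymbol u')\,W(\boldsymbol u-\boldsymbol u')=\sqrt{p(\boldsymbol y-\boldsymbol x_0-2\boldsymbol u)\,p(\boldsymbol y-\boldsymbol x_0-2\boldsymbol u')}.$$
Let $f(\boldsymbol x)=\mathbb E\,g_j(\boldsymbol x+\boldsymbol\eta)$, and suppose that $|f(\boldsymbol x)-x_j|\le\beta$ on $\mathcal X_r$. Since $g_j\ge0$,
$$\sum_{\boldsymbol u,\boldsymbol u'}c(\boldsymbol u)c(\boldsymbol u')f(\boldsymbol x_0+\boldsymbol u+\boldsymbol u')W(\boldsymbol u-\boldsymbol u')=\int g_j(\boldsymbol y)\Big(\sum_{\boldsymbol u}c(\boldsymbol u)\sqrt{p(\boldsymbol y-\boldsymbol x_0-2\boldsymbol u)}\Big)^2\ge0.$$
On the other hand, $\sum|c(\boldsymbol u)c(\boldsymbol u')|W(\boldsymbol u-\boldsymbol u')\le Z\sum c(\boldsymbol u)^2$. The left-hand side is therefore at most (10), which is negative. ∎

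Theorem 3 assumes neither accuracy nor consistency of the output. Together with Theorem 2, it determines the least bias.

**Corollary 1.** *Fix $A$ and $\boldsymbol b$ as in Theorem 3, fix $\alpha>0$, and let $r=\lceil\alpha s^2\rceil$. Let $\beta^*$ be the supremum, over the right-hand sides $N\boldsymbol b$, of the least worst-case bias on $\mathcal X_r$ of a feasible post-processing. As $\sigma\to\infty$:*

- *if $\alpha>\ln4$, then $\beta^*=0$ for all large $\sigma$;*
- *if $\alpha=\Lambda(a)<\ln4$, then $\beta^*=\exp\big(-(1+o(1))\,s^2a^2/2\big)$.*

*Proof.* The error terms of both theorems are $o(s^2)$. The first claim is Theorem 2 with $a=\pi$. For the second, apply Theorem 2 with any $a'<a$ and Theorem 3 with any $a''\in(a,\pi]$, and let both tend to $a$. ∎

The table below illustrates the corollary for a single count with no equation, where the projection is clipping at zero. Each entry is the limit of $-\sigma^{-2}\ln(\text{bias})$, so larger values are better.

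| $r/\sigma^2$ | $0.49$ | $0.93$ | $1.25$ | just below $\ln4$ | just above $\ln 4$ |
|---|---|---|---|---|---|
| Projection | 0.12 | 0.43 | 0.79 | 0.96 | 0.96 |
| Best post-processing | 0.31 | 1.23 | 2.78 | 4.93 | $\infty$ |

The corollary also bears on the fairness issue raised in [1]. For $n\ge2$ counts with a public sum, $Q_{jj}=1-1/n$, so the threshold is
$$r\sim\Big(1-\frac1n\Big)\sigma^2\ln4.$$
To leading order, this is $1.294\,\sigma^2$ for a state with 15 counties, such as Arizona, and $1.381\,\sigma^2$ for a state with 254 counties, such as Texas. The disparity in variance found in [1] thus reappears in the smallest population that can be reported without bias, even under the best post-processing.

## 7 Conclusion

This paper studied how much of the bias of projections is forced by non-negativity. Under Gaussian and discrete Gaussian noise, it located the threshold for unbiased post-processing at $\ln4$ times the least-squares variance, and it found the exponent of the least bias below that threshold. Under Laplace and geometric noise, it showed that a smallest count of order $\lambda\ln(2n\lambda)$ suffices under any linear constraints. The requirement is thus quadratic in the noise scale for the first family and nearly linear for the second.

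Two questions remain open. The correction of Lemma 2 is obtained by duality, and no efficient algorithm for it is given. In addition, the logarithm in Theorem 1 is shown to be necessary only for accurate operators. Whether unbiasedness alone can be achieved with $r=O(\lambda)$, by post-processing under every system of constraints, is not settled here.
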